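# The Minimax Trade-off between Features, Passes and Risk in Sketched Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much risk must be given up to speed up ridge regression by sketching when the number of features $p$ is much larger than the number of observations $n$. Consider any adaptive randomized algorithm that accesses the design $X$ through $m$ products with $X$ and $q\le n$ products with $X^\top$, the latter grouped into $t$ passes. Let $\kappa\ge1$ bound the ratio of the top eigenvalue of $XX^\top/n$ to the ridge penalty. In the fixed design setting, for $C_0n\le m\le p/128$, we prove that the best worst-case ratio between the algorithm's risk and the risk of exact ridge regression is, up to absolute constants,
$$1+\min\left\{\frac{n}{q+1},\ \Big(\kappa\,(n/m)^{t+1}\Big)^{2/(2t+3)}\right\}.$$
Bounded risk inflation is therefore possible exactly when $q\gtrsim n$ or $m\gtrsim n\kappa^{1/(t+1)}$. The first term is attained by randomized PCA, and the second by iteratively refining an over-regularized sketched estimator. These algorithms are optimal with Gaussian sketches. They lose at most a factor $O(\log^2p)$ with the Subsampled Randomized Hadamard Transform, provided that $m\gtrsim n\log^2p$.

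## 1 Introduction

When $p\gg n$, most of the cost of ridge regression lies in forming the kernel matrix $XX^\top$. Lu, Dhillon, Foster and Ungar [17] proposed to replace the features by a small number of random combinations of them, computed by the Subsampled Randomized Hadamard Transform (SRHT). They judged their algorithm, SRHT-DRR, by its *risk inflation*: its risk divided by the risk of the exact ridge estimator on the same problem. They also compared it with principal component methods, and left a theoretical comparison open.

There are two ways to spend more computation on such an estimator. One can draw more random features, or one can return to the data and correct the estimate. It is well understood how both reduce the numerical error. But the response is noisy, and an estimator need not be close to the ridge solution in order to have comparable risk. One might hope that a few passes would always be enough.

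In this paper we find the optimal risk inflation as a function of the number of features and passes, over all algorithms that access the design through products. Write
$$\Psi=\Big(\kappa\,(n/m)^{t+1}\Big)^{2/(2t+3)}. \tag{1}$$
For $C_0n\le m\le p/128$, the answer is of order $1+\min\{n/(q+1),\Psi\}$. This has three consequences in that range.

- With $O(n)$ features and $o(n)$ products with $X^\top$, bounded inflation needs order $\log\kappa$ passes. The noise does not remove the dependence on the condition number.
- Making many products in each pass does not help, beyond a constant factor, until there are enough of them for randomized PCA to be the better method.
- When the budget is too small for bounded inflation, an optimal procedure multiplies the penalty by a factor of order $\sqrt\Psi$ before it iterates.

The lower bound is the main part of the work. It allows any estimator, and it allows the features and the products to be chosen after seeing the response and all earlier answers. It counts products and is not a lower bound on running time. All our results concern in-sample risk.

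### 1.1 Related Work

The dual form of ridge regression is due to [20]. The refinement we use is the iteration of [5], a dual version of the iterative Hessian sketch [19]. Variants that redraw the sketch are studied in [13, 18]. The statistical effect of sketching the observations is analyzed in [23]. [2] controls the risk of an approximate kernel through an upper bound on the ridge bias, whereas we compare with the ridge risk itself. [17] states a risk inflation bound for SRHT-DRR that is free of $\kappa$. That bound does not hold as stated (Remark 4).

The closest lower bounds restrict either the algorithm or its access to the data. [19] treats estimators that see a single sketch of both the design and the response. [10] gives sharp bounds for sketch-and-solve. [13] bounds the sketch size that a particular one-step estimator needs in order to approximate the ridge objective. [15] finds the asymptotically optimal method among those whose iterates lie in the span of preconditioned gradients. [3, 8] treat arbitrary adaptive algorithms, but measure numerical error and do not give the algorithm a sketch.

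We borrow from [3] the idea that the unqueried part of a random matrix remains random, and from [4] the use of rotation invariance to remove adaptivity. To our knowledge, the trade-off above is new, as is the construction that makes a noisy response useless for locating the signal.

## 2 Refined Ridge Regression via SRHT

We first fix the model and the property of the sketch that we need. We then describe the algorithm.

### 2.1 Ridge Regression

Let $X$ be a fixed $n\times p$ matrix and $Y=Z+\epsilon$, where $Z=X\beta$ and the noise has mean zero and covariance $\sigma^2I$. Ridge regression minimizes $\frac1n\|Y-Xb\|^2+\lambda\|b\|^2$ over $b$. After rescaling $X$ we may assume that $n\lambda=1$, and we do so throughout. With $K=XX^\top$, the ridge prediction is $K(K+I)^{-1}Y$.

We assume $\|K\|\le\kappa$ for a known $\kappa\ge1$. The risk of a prediction $\hat Y$ is $\mathbb E_\epsilon\|\hat Y-Z\|^2$; the usual factor $1/n$ cancels in ratios. We write $R$ for the risk of exact ridge regression. Unmarked norms are Euclidean or spectral.

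**Definition 1.** *An $(m,t,q)$-algorithm is given $Y$ and the parameters $n,p,\kappa$. It may request $X\theta$ for at most $m$ vectors $\theta$, at any time. It may request $X^\top w$ for at most $q$ vectors $w$, submitted in at most $t$ batches, which we call passes. Requests may depend on $Y$, on a random seed and on all earlier answers. It outputs $\hat Y\in\mathbb R^n$. We assume that $t=q=0$ or $1\le t\le q\le n$.*

SRHT-DRR is an $(m,0,0)$-algorithm. The definition also covers conjugate gradients with a sketched preconditioner, redrawn sketches, block Krylov methods and randomized PCA. Forming $K$ exactly corresponds to $t=1$ and $q=n$.

**Definition 2.** *An algorithm has risk inflation at most $I\ge1$ if, for every $X$ with $\|K\|\le\kappa$, every $\beta$ and every noise distribution as above, its risk is at most $I\cdot R$ with probability at least $3/4$ over the seed. We let $I^*$ be the infimum of such $I$ over all $(m,t,q)$-algorithms.*

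### 2.2 Properties of the Sketch

A sketch is a random $p_{subs}\times p$ matrix $\Theta$. A Gaussian sketch has independent $\mathcal N(0,1/p_{subs})$ entries. An SRHT, for $p$ a power of two, is $\sqrt{p/p_{subs}}$ times $p_{subs}$ rows of $\mathcal HD$, sampled without replacement. Here $\mathcal H$ is the normalized Walsh–Hadamard matrix and $D$ is a diagonal matrix of random signs.

**Lemma 1.** *There is an absolute constant $C\ge1$ with the following property. Let $\Lambda=C$ for a Gaussian sketch and $\Lambda=C\log^2p$ for an SRHT. If $\Lambda n\le p_{subs}\le p$ and $M$ is a fixed matrix with $p$ rows and at most $n$ columns, then with probability at least $0.95$,*
$$\|M^\top\Theta^\top\Theta M-M^\top M\|\le\sqrt{\Lambda/p_{subs}}\;\|M\|\,\|M\|_F .$$

Bounds of this kind are known [6, 14]. A short proof is in the Appendix.

### 2.3 The Algorithm

---

**Refined DRR**

Input: $X$, $Y$, sketch size $p_{subs}$, number of passes $t$, and a penalty $\mu\ge1$.

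- Compute $X_H=X\Theta^\top$, $K_H=X_HX_H^\top$ and $s_H=\operatorname{Tr}[K_H^2(K_H+I)^{-2}]$.
- If $s_H\ge n/\mu^2$, return $\hat Y=Y$.
- Set $\alpha_0=0$. For $j=0,\dots,t$, compute
$$\alpha_{j+1}=\alpha_j+(K_H+\mu I)^{-1}\big(Y-XX^\top\alpha_j-\mu\alpha_j\big).$$
- Return $\hat Y=Y-\mu\alpha_{t+1}$.

---

The step $j=0$ needs no product, so this is a $(p_{subs}+t,t,t)$-algorithm. For $t=0$, the last two steps are SRHT-DRR with the penalty multiplied by $\mu$.

**Remark 1.** *With an SRHT the cost is $O(np\log p+npt+n^2p_{subs})$ flops. If weights are wanted, return $\hat\beta=\Theta^\top X_H^+\hat Y$. On the event (3) below, $X\hat\beta$ is the projection of $\hat Y$ onto the column space of $X$, so its risk is no larger.*

## 3 Theory

Our main result is the following.

**Theorem 1.** *There are absolute constants $c,C,C_0>0$ such that, for $\kappa\ge1$, for $t,q$ as in Definition 1, and for $C_0n\le m\le p/128$,*
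$$c\left(1+\min\Big\{\frac n{q+1},\Psi\Big\}\right)\le I^*\le C\left(1+\min\Big\{\frac n{q+1},\Psi\Big\}\right).$$

It follows from the upper bounds in Theorems 2 and 4 and the lower bound in Theorem 3. We assemble them at the end of the section.

### 3.1 Risk Function for Ridge Regression

Define
$$s=\operatorname{Tr}[K^2(K+I)^{-2}],\qquad v=(K+I)^{-1}Z .$$
The ridge prediction has error $K(K+I)^{-1}\epsilon-v$, so
$$R=\sigma^2s+\|v\|^2. \tag{2}$$

**Lemma 2.** *At most $4s$ eigenvalues of $K$ exceed $1$, and the squares of the other eigenvalues sum to at most $4s$. Consequently, for $\mu\ge1$,*
$$d_\mu:=\operatorname{Tr}[K(K+\mu I)^{-1}]\le4s+2\sqrt{ns}/\mu .$$

*Proof.* An eigenvalue $x$ contributes $x^2/(1+x)^2\ge\min\{1,x^2\}/4$ to $s$. This gives the first two claims. Each eigenvalue above $1$ contributes at most $1$ to $d_\mu$, and each other eigenvalue $x$ contributes at most $x/\mu$. By Cauchy–Schwarz, those other eigenvalues sum to at most $2\sqrt{ns}$. $\square$

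From now on let $p_{subs}\ge4\Lambda n$, and put $\Delta=\sqrt{\Lambda n/p_{subs}}\le1/2$. Apply Lemma 1 to an orthonormal basis of the row space of $X$. With probability at least $0.95$,
$$(1-\Delta)K\preceq K_H\preceq(1+\Delta)K. \tag{3}$$
The ordered eigenvalues of $K_H$ then lie between $1/2$ and $3/2$ times those of $K$, and hence
$$s/4\le s_H\le9s/4. \tag{4}$$

### 3.2 Risk Inflation Bound

**Theorem 2.** *Let $4\Lambda n\le p_{subs}\le p$, and run Refined DRR with*
$$\mu^2=\max\Big\{1,\ 80\big(\kappa\Delta^{2t+2}\big)^{2/(2t+3)}\Big\}.$$
*With probability at least $0.9$, its risk is at most $4\mu^2R$.*

*Proof.* Put $J=K+\mu I$ and $E=J^{-1/2}(K_H-K)J^{-1/2}$. The matrix $X^\top J^{-1/2}$ has spectral norm at most $1$ and squared Frobenius norm $d_\mu$. By Lemma 1, with probability at least $0.9$ we have both (3) and
$$\|E\|\le\Delta_\mu:=\sqrt{\Lambda d_\mu/p_{subs}}\le\Delta .$$
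We work on this event.

Suppose first that $s_H\ge n/\mu^2$. By (4), the risk of $\hat Y=Y$ is $n\sigma^2\le\frac94\mu^2\sigma^2s\le\frac94\mu^2R$.

Now suppose that the algorithm iterates. Let $\hat Y_\mu=Y-\mu J^{-1}Y$ be the exact ridge prediction with penalty $\mu$. Its variance is at most $\sigma^2s$, and its squared bias is $\|\mu J^{-1}(K+I)v\|^2\le\mu^2\|v\|^2$.

Put $T=E(I+E)^{-1}$. Each step multiplies the error $J^{-1}Y-\alpha_j$ by $J^{-1/2}TJ^{1/2}$, so
$$\hat Y-\hat Y_\mu=\mu J^{-1/2}\,T^{t+1}J^{-1/2}\,Y. \tag{5}$$
We have $\|T\|\le2\Delta_\mu$ and $\|T\|_F\le2\|E\|_F$. By (3), $-\Delta KJ^{-1}\preceq E\preceq\Delta KJ^{-1}$. Comparing diagonal entries in an eigenbasis of $E$ gives
$$\|E\|_F^2\le\Delta^2\|KJ^{-1}\|_F^2\le\Delta^2s .$$

Since $\|J^{-1}\|\le1/\mu$, the noise contributes at most $(2\Delta)^{2t+2}\sigma^2s$ to the mean square of (5). The signal contributes at most $\mu(2\Delta_\mu)^{2t+2}Z^\top J^{-1}Z$, and
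$$Z^\top J^{-1}Z\le v^\top(K+I)v\le(1+\kappa)\|v\|^2 .$$
By the triangle inequality, the square root of the risk is at most
$$\sqrt{\sigma^2s+\mu^2\|v\|^2}+\sqrt{(2\Delta)^{2t+2}\sigma^2s+\mu(1+\kappa)(2\Delta_\mu)^{2t+2}\|v\|^2}. \tag{6}$$

Because the algorithm did not stop, (4) gives $s<4n/\mu^2$. Lemma 2 then gives $d_\mu\le20n/\mu^2$, so $(2\Delta_\mu)^2\le80\Delta^2/\mu^2$. By the choice of $\mu$,
$$(1+\kappa)(2\Delta_\mu)^{2t+2}\le\frac{2\kappa\,80^{t+1}\Delta^{2t+2}}{\mu^{2t+2}}\le\mu .$$
Each term of (6) is thus at most $\mu\sqrt R$. $\square$

**Remark 2.** *The derivation of (6) does not use the test on $s_H$. Taking $\mu=1$ and skipping the test gives risk at most*
$$\big(1+\sqrt{1+\kappa}\,(2\Delta)^{t+1}\big)^2R$$
*with probability at least $0.9$. So for $p_{subs}=16\Lambda n$ and $0<\varepsilon<1$, inflation $1+\varepsilon$ is reached after $O(1+\log(\kappa/\varepsilon))$ passes.*

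### 3.3 A Matching Lower Bound

**Theorem 3.** *There is an absolute constant $c>0$ such that, for $\kappa\ge1$ and $n\le m\le p/128$,*
$$I^*\ge c\,\min\{n/(q+1),\Psi\}.$$
*This holds even if the noise is Gaussian with known variance and $X$ has rank $n$.*

The hard design has $d$ large eigenvalues and $n-d$ small ones, and ridge regression has risk $O(d)$ on it. The last $n-d$ coordinates of the signal are an unknown linear function $B$ of the first $d$, which are known. A pass reveals $B$ only on vectors of the form $Au$, where $A$ is the leading block of $K$. So the algorithm has to solve a linear system in $A$ before it can remove any noise. We make $B$ independent of $A$, so that the response gives no help with this system.

We use three standard facts about Gaussian vectors.

**(G1)** For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the bounds $s_{\min}\ge\sqrt a-\sqrt b-x$ and $s_{\max}\le\sqrt a+\sqrt b+x$ fails with probability at most $e^{-x^2/2}$ [7].

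**(G2)** If $g$ is standard Gaussian in dimension $k$ and $a$ is fixed, then $\Pr(\|a+g\|^2<k/2)\le e^{-k/16}$. This is Anderson's inequality [1] combined with the chi-square tail bound [16].

**(G3)** Suppose that linear functionals of a standard Gaussian vector are observed one at a time, each chosen from the earlier values. Then the conditional law of the vector is the same as if the functionals had been fixed in advance. Indeed, by induction, its component orthogonal to the functionals used so far remains standard Gaussian.

**The hard instance.** Let $d_0$ be a large absolute constant, and set
$$d=\max\{d_0,\ 2q,\ \lceil10^6n/\Psi\rceil\}. \tag{7}$$
Then $n/d\ge c_1\min\{n/(q+1),\Psi\}$ for an absolute constant $c_1>0$. It is therefore enough to prove that $I^*\ge n/(1056\,d)$. Since $I^*\ge1$, we may assume $d\le n/4$. This forces $\Psi\ge4\cdot10^6$, and hence $\kappa\ge12$. Put
$$N=64m,\qquad L=\kappa/12,\qquad \ell=\sqrt{d/n}\le L,\qquad y=L\sqrt d\,e_1\in\mathbb R^d .$$

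Let $G$, $W$ and $\Gamma$ be independent standard Gaussian matrices of sizes $d\times N$, $(n-d)\times d$ and $(n-d)\times N$. Define
$$A=\frac LN\,GG^\top,\qquad B=\sqrt{\frac{\ell}{LN}}\;W,\qquad
\bar X=\begin{pmatrix}\sqrt{L/N}\,G&0\\ \sqrt{L/N}\,BG&\sqrt{\ell/N}\,\Gamma\end{pmatrix}.$$
The design is $X=\bar XO$, where $O$ is an independent Haar orthogonal matrix of order $2N$. We append $p-2N$ zero columns, which play no role. Then $X$ has rank $n$ almost surely, and
$$K=\begin{pmatrix}I\\B\end{pmatrix}A\begin{pmatrix}I&B^\top\end{pmatrix}+\begin{pmatrix}0&0\\0&\frac\ell N\Gamma\Gamma^\top\end{pmatrix}. \tag{8}$$
The noise is $\mathcal N(0,I)$, and the signal is given by
$$\beta=X^\top\begin{pmatrix}A^{-1}y\\0\end{pmatrix},\qquad Z=K\begin{pmatrix}A^{-1}y\\0\end{pmatrix}=\begin{pmatrix}y\\By\end{pmatrix}. \tag{9}$$
Note that $Y$ is independent of $G$ and $O$. Subscripts $1$ and $2$ on a vector in $\mathbb R^n$ denote its first $d$ and its last $n-d$ coordinates.

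The rotation $O$ makes it useless to choose the features adaptively. The next lemma, proved in the Appendix, makes this precise.

**Lemma 3.** *Let $F$ be an independent $2N\times m$ standard Gaussian matrix. For every $(m,t,q)$-algorithm there is a randomized procedure that is given $Y$, $F$ and $\bar XF$, and that requests at most $q$ products $Kw$ in at most $t$ batches, with the following property. For every fixed $\bar X$ and $Y$, its output has the same law as the output of the algorithm on $X=\bar XO$.*

We analyze this procedure. Split $F$ into two blocks $F_1,F_2$ of $N$ rows each, and let $\Pi$ be the projection onto the orthogonal complement of the column space of $F_1$. Let $\mathcal E$ be the event that $\|W\|\le\sqrt N$ and that the four matrices
$$G^\top,\qquad \Pi G^\top,\qquad F_1,\qquad [\,F_2\ \ \Gamma^\top]$$
are injective, with all singular values in $[\sqrt N/2,\,2\sqrt N]$. Each has at most $2m$ columns, and $\Pi$ has rank $63m$. So (G1) with $x=\sqrt m$ gives $\Pr(\mathcal E)\ge1-9e^{-m/2}$.

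**Lemma 4.** *On $\mathcal E$ we have $\|K\|\le\kappa$ and $R\le33d$.*

*Proof.* On $\mathcal E$ we have $\frac L4I\preceq A\preceq4LI$ and $\|B\|\le1$, and the second term of (8) has norm at most $4\ell$. Thus $\|K\|\le8L+4\ell\le\kappa$.

The first term of (8) has rank $d$, so all but $d$ eigenvalues of $K$ are at most $4\ell$. This gives $s\le d+16n\ell^2=17d$. By (9), $\|v\|^2\le\|A^{-1}y\|^2\le16d$. Now use (2). $\square$

To each request $w$ we associate the vector $u=w_1+B^\top w_2$. By (8),
$$Kw=\begin{pmatrix}Au\\ BAu+\frac\ell N\Gamma\Gamma^\top w_2\end{pmatrix}. \tag{10}$$
Let $\mathcal U_j$ be the span of the vectors $u$ from the first $j$ batches, with $\mathcal U_0=\{0\}$. The next lemma limits the progress made by a batch, whatever its size.

**Lemma 5.** *Except on an event of probability at most $te^{-d/32}$, the event $\mathcal E$ implies*
$$\operatorname{dist}^2(y,A\,\mathcal U_t)\ge\frac{\|y\|^2}{16}\Big(\frac d{257N}\Big)^t .$$

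*Proof.* Condition on $W$, $\Gamma$, $F$, the noise and the seed, so that only $G$ is random. The initial data depend on $G$ only through $GF_1$. Put
$$\mathcal S_j=\operatorname{col}(F_1)+G^\top\mathcal U_j .$$
In batch $j$ we first reveal $G^\top$ on $\mathcal U_j$, and then $G$ on $\mathcal S_j$. By (10), this determines the answers.

Let $H=GG^\top$, $\|a\|_H^2=a^\top Ha$ and $x=H^{-1}y$. Let $x_j$ be the $H$-orthogonal projection of $x$ onto $\mathcal U_j$, and put $\rho_j=\|x-x_j\|_H$. The vector $x_j\in\mathcal U_j$ is characterized by
$$\langle G^\top u,G^\top x_j\rangle=\langle u,y\rangle\quad\text{for all }u\in\mathcal U_j .$$
So $x_j$ and $h=G^\top x_j$ are known after the first half of batch $j$.

At that moment we have revealed $G^\top$ on $\mathcal U_j$ and $G$ on $\mathcal S_{j-1}$. By (G3), the block of $G$ from $\mathcal S_{j-1}^\perp$ to $\mathcal U_j^\perp$ is still standard Gaussian. Let $\delta=\operatorname{dist}(h,\mathcal S_{j-1})$. The projection of $y-Gh$ onto $\mathcal U_j^\perp$ is then a known vector plus $\delta$ times a standard Gaussian vector, in dimension at least $d-q\ge d/2$. By (G2), except with probability $e^{-d/32}$,
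$$\|y-Hx_j\|^2\ge\delta^2d/4. \tag{11}$$

Suppose that $\mathcal E$ holds and that (11) holds for every $j$. Applying $\Pi$ to the difference between $h$ and an element of $\mathcal S_{j-1}$ gives
$$\delta\ge\min_{u\in\mathcal U_{j-1}}\|\Pi G^\top(x_j-u)\|\ge\frac14\min_{u\in\mathcal U_{j-1}}\|x_j-u\|_H=\frac14\|x_j-x_{j-1}\|_H .$$
Since $H\preceq4NI$, it follows that
$$\rho_j^2\ge\frac{\|y-Hx_j\|^2}{4N}\ge\frac d{256N}\|x_j-x_{j-1}\|_H^2 .$$
By Pythagoras,
$$\rho_{j-1}^2=\rho_j^2+\|x_j-x_{j-1}\|_H^2\le\frac{257N}{d}\,\rho_j^2 .$$
Finally, $\rho_0^2\ge\|y\|^2/(4N)$ and $\operatorname{dist}^2(y,A\,\mathcal U_t)=\operatorname{dist}^2(y,H\mathcal U_t)\ge(N/4)\rho_t^2$. $\square$

It remains to turn this numerical error into a statistical one.

**Lemma 6.** *Except on an event of probability at most $e^{-n/32}$, the event $\mathcal E$ and the inequality*
$$\frac{\ell}{65\,LN}\operatorname{dist}^2(y,A\,\mathcal U_t)\ge1 \tag{12}$$
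*together imply $\|\hat Y-Z\|^2\ge n/8$.*

*Proof.* This time condition on $G$, $F$, $\epsilon_1$ and the seed. What remains random is the standard Gaussian matrix $M=[\,W\ \ \Gamma\,]$ and the noise $\epsilon_2$. We have
$$Y_2=Z_2+\epsilon_2,\qquad Z_2=\sqrt{\frac\ell{LN}}\;M\begin{pmatrix}y\\0\end{pmatrix}.$$

We reveal $Y_2$ and the last $n-d$ rows of $\bar XF$. Those rows equal
$$\sqrt{\ell/N}\;M\begin{pmatrix}GF_1/\sqrt N\\F_2\end{pmatrix}.$$
For each request $w$ we reveal $M^\top w_2$, which determines $u$ and $\Gamma^\top w_2$. We then reveal the products of $M$ with the vectors $(Au,0)$ and $(0,\Gamma^\top w_2)$. By (10), this determines $Kw$. All of these are adaptively chosen linear observations of $(M,\epsilon_2)$, so (G3) applies.

Let $\mathcal W$ be the span of the vectors $w_2$. Let $\mathcal V\subset\mathbb R^{d+N}$ be the span of the vectors whose products with $M$ were revealed without noise. Put
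$$r=\operatorname{dist}\big((y,0),\mathcal V\big),\qquad \tau^2=\frac{\ell r^2}{LN}.$$
For fixed $\mathcal V$ and $\mathcal W$, the projection of $Z_2$ onto $\mathcal W^\perp$ is a known vector plus a $\mathcal N(0,\tau^2I)$ vector. The latter is independent of the noiseless observations, and it is seen through $Y_2$ with independent unit noise. So, given all observations, this projection is Gaussian with covariance $\frac{\tau^2}{1+\tau^2}I$.

The dimension of $\mathcal W^\perp$ is at least $n-d-q\ge n/2$. Both $\tau$ and $\hat Y$ are determined by the observations. Hence (G2) gives
$$\Pr\big(\tau\ge1\ \text{ and }\ \|\hat Y-Z\|^2<n/8\big)\le e^{-n/32}.$$

We finish by showing that $\mathcal E$ and (12) imply $\tau\ge1$. Every element of $\mathcal V$ has the form
$$\big(GF_1a/\sqrt N+Au,\ \ F_2a+\Gamma^\top b\big),\qquad u\in\mathcal U_t .$$
On $\mathcal E$,
$$\|GF_1a\|/\sqrt N\le4\sqrt N\,\|a\|\le8\,\|F_2a+\Gamma^\top b\| .$$
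By the triangle inequality and Cauchy–Schwarz, $\|y-Au\|$ is at most $\sqrt{65}$ times the distance from $(y,0)$ to this element. Therefore $r^2\ge\operatorname{dist}^2(y,A\,\mathcal U_t)/65$, and (12) gives $\tau\ge1$. $\square$

*Proof of Theorem 3.* When the bound of Lemma 5 holds, the left side of (12) is at least
$$\frac{\ell Ld}{1040\,N}\Big(\frac d{257N}\Big)^t\ \ge\ \kappa\sqrt{\frac dn}\,\Big(\frac d{10^6m}\Big)^{t+1}\ \ge\ \Big(\frac{\Psi d}{10^6n}\Big)^{t+3/2}\ \ge\ 1,$$
by (1) and (7). Since $t\le d\le n\le m$, we can choose $d_0$ so that
$$9e^{-m/2}+te^{-d/32}+e^{-n/32}\le0.01 .$$
Lemmas 3, 5 and 6 then show that every $(m,t,q)$-algorithm has $\|\hat Y-Z\|^2\ge n/8$ with probability at least $0.99$ on the random instance.

Suppose that the algorithm has inflation at most $I$. By Lemma 4, with probability at least $0.99$ the instance satisfies $\|K\|\le\kappa$ and $R\le33d$. On such an instance the algorithm has risk at most $33dI$ with probability at least $3/4$ over the seed. By Markov's inequality over the noise,
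$$\Pr\big(\|\hat Y-Z\|^2\le132\,dI\big)\ge0.99\cdot\tfrac34\cdot\tfrac34>\tfrac12 .$$
The two events must intersect, so $132\,dI\ge n/8$. $\square$

**Remark 3.** *On the hard instance, returning $Y$ has risk $n$. So no algorithm within the budget improves on the raw response by more than a constant factor, although ridge regression has risk $O(d)$. Tuning the penalty can only lower the ridge risk, so the lower bound also holds against optimally tuned ridge regression.*

**Remark 4.** *Take $t=q=0$, $m=n^2$, $p$ a power of two between $128m$ and $256m$, and $\kappa\ge n^{5/2}$. Theorem 3 gives inflation at least $cn$ on designs of rank $n$, whereas Theorem 1 of [17] would give $1+o(1)$. The proof in [17] treats $Z^\top(K+I)^{-2}Z$ as non-increasing in $K$, which it is not. For $Z=e_1$, its value is $9/729$ at $\left(\begin{smallmatrix}8&0\\0&0\end{smallmatrix}\right)$ and $13/729$ at the larger matrix $\left(\begin{smallmatrix}17&3\\3&1\end{smallmatrix}\right)$. Remark 2 with $t=0$ is a valid replacement.*

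### 3.4 Comparison with PCA

Exact principal component regression has at most four times the risk of ridge regression [9]. We now show that a randomized version keeps a constant factor, for every $\kappa$, once a single pass can accommodate order $s$ vectors. The sketch is used only to estimate $s$.

---

**One-Pass PCA**

- Compute $s_H$ as before. If $s_H<1/16$, return $\hat Y=0$.
- Put $h=\lceil16s_H\rceil+1$. If $2h>q$, return $\hat Y=Y$.
- Draw an $n\times2h$ standard Gaussian matrix $\Omega$. Return the projection of $Y$ onto the column space of $XX^\top\Omega$.

---

**Theorem 4.** *Let $4\Lambda n\le p_{subs}\le p$ and $q\le n$. For every $X$, with probability at least $0.85$, One-Pass PCA has risk at most*
$$\max\{71^2,\ 216\,n/(q+1)\}\cdot R .$$

*Proof.* Assume (3), and hence (4). If $s_H<1/16$, then $s<1/4$ and so $\|K\|<1$. The risk of $\hat Y=0$ is then $\|Z\|^2\le4\|v\|^2$.

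Otherwise $h\ge2$ and $4s\le h\le48s_H\le108s$. If $2h>q$, then $q+1\le216s$, and the risk is $n\sigma^2\le216\frac n{q+1}\sigma^2s$.

In the remaining case, let $Q$ be the projection used, and let $k_1\ge k_2\ge\cdots$ be the eigenvalues of $K$. Theorem 10.6 of [12], with target rank and oversampling both equal to $h$, states that
$$\mathbb E_\Omega\|(I-Q)K\|\le\Big(1+\sqrt{\tfrac h{h-1}}\Big)k_{h+1}+\frac{e\sqrt{2h}}h\Big(\sum_{j>h}k_j^2\Big)^{1/2}.$$
By Lemma 2, $k_{h+1}\le1$ and the sum is at most $h$. The right side is thus less than $7$, so $\|(I-Q)K\|\le70$ with probability at least $0.9$. On that event the bias satisfies
$$\|(I-Q)Z\|=\|(I-Q)(K+I)v\|\le71\|v\| .$$
The variance is at most $2h\sigma^2\le216\sigma^2s$. Now use (2). $\square$

*Proof of Theorem 1.* The lower bound follows from Theorem 3 and $I^*\ge1$.

For the upper bound, use a Gaussian sketch with $p_{subs}=m-q$, and take $C_0=8\Lambda$. Then $p_{subs}\ge m/2\ge4\Lambda n$, and both algorithms respect the budget. In Theorem 2 we have $\Delta^2\le2\Lambda n/m$, so $\mu^2\le1+160\Lambda\Psi$. Run Refined DRR if $\Psi\le n/(q+1)$, and One-Pass PCA otherwise. $\square$

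The same argument applies to an SRHT when $m\ge8\Lambda n$, with $\Lambda=C\log^2p$. It loses at most a factor $O(\log^2p)$. This gives a worst-case answer to the comparison raised in [17]: in the range of Theorem 1, randomized PCA is optimal when $n/(q+1)\le\Psi$, and refined sketched ridge regression is optimal otherwise.

## 4 Conclusion

For fixed designs accessed through products, with $C_0n\le m\le p/128$, we determined the minimax risk inflation of ridge regression up to absolute constants. Unless an algorithm makes order $n$ products with $X^\top$, bounded inflation in $t$ passes requires order $n\kappa^{1/(t+1)}$ features, and that many are enough. One of two simple algorithms is optimal throughout this range. We have not optimized the constants. The trade-off for fewer than $n$ features, and its analogue for out-of-sample risk, remain open here.

## Appendix

### A Properties of the Sketch

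*Proof of Lemma 1.* Normalize $\|M\|=1$, and put $r=\|M\|_F^2\in[1,n]$.

For a Gaussian sketch, $M^\top\Theta^\top\Theta M$ is the sample covariance of $p_{subs}$ independent $\mathcal N(0,M^\top M)$ vectors. By [14], its expected spectral error is at most an absolute constant times $\sqrt{r/p_{subs}}+r/p_{subs}$. Since $r\le p_{subs}$, Markov's inequality gives the claim.

For an SRHT, consider the norm of a fixed row of $\mathcal HDM$ as a function of the signs. It is convex and $p^{-1/2}$-Lipschitz, and its mean is at most $\sqrt{r/p}$. By the Rademacher tail bound [21, Proposition 2.1], it exceeds its mean by $x/\sqrt p$ with probability at most $e^{-x^2/8}$. A union bound shows that, with probability at least $1-1/40$, every row has squared norm at most $b/p$, where
$$b=2r+16\log(40p).$$

Condition on such signs. Then $M^\top\Theta^\top\Theta M$ is an average of $p_{subs}$ sampled positive semidefinite matrices, each of norm at most $b$ and with mean $M^\top M$. After centering, each has norm at most $b$ and variance at most $b$. The matrix Bernstein inequality [22] also holds for sampling without replacement [11]. For $x\le1$ it bounds the probability of an error above $x$ by
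$$2n\exp\big(-p_{subs}x^2/(3b)\big).$$
Take $x^2=\Lambda r/p_{subs}\le1$. For $\Lambda=C\log^2p$ with $C$ large enough, this probability is at most $1/40$. $\square$

### B Removing the Adaptivity of the Features

*Proof of Lemma 3.* Fix $\bar X$ and $Y$. We run the algorithm and sample $O$ only as it is needed.

At each moment, $O$ has been specified as an isometry from a subspace $\mathcal S\subset\mathbb R^{2N}$ onto a subspace $\mathcal T$, through a pair of orthonormal bases. Both subspaces start at $\{0\}$. By invariance of Haar measure, given the past, $O$ maps $\mathcal S^\perp$ onto $\mathcal T^\perp$ by a uniformly random isometry. The dimensions never exceed $m+q<2N$.

*A request for $X\theta=\bar XO\theta$.* If $\theta\notin\mathcal S$, its normalized component in $\mathcal S^\perp$ must be sent to a uniform unit vector in $\mathcal T^\perp$. We use the normalized projection onto $\mathcal T^\perp$ of the next unused column of $F$. This column is independent of the past, so the vector has the required law.

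*A request for $X^\top w=O^\top\bar X^\top w$.* If $\bar X^\top w\notin\mathcal T$, its normalized component in $\mathcal T^\perp$ must be sent by $O^\top$ to a uniform unit vector in $\mathcal S^\perp$. We draw that vector with the procedure's own randomness.

This construction gives the algorithm answers with the correct joint law. It remains to check that the procedure can carry it out without knowing $\bar X$.

The space $\mathcal T$ is always spanned by columns $f_j$ of $F$ and vectors $\bar X^\top w$. The procedure stores its basis of $\mathcal T$ as coefficients with respect to these vectors, and it stores its basis of $\mathcal S$ explicitly. At the start of a pass it requests $Kw$ for every $w$ in that pass. It then knows all the inner products
$$\langle f_i,f_j\rangle,\qquad \langle f_j,\bar X^\top w\rangle=w^\top\bar Xf_j,\qquad \langle\bar X^\top w,\bar X^\top w'\rangle=w'^\top Kw,$$
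and the images $\bar Xf_j$ and $\bar X\bar X^\top w=Kw$. These suffice to perform each orthogonalization and to compute each answer. $\square$
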